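# A Single Level of the Matchgate Hierarchy is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matchgate Hierarchy is a fermionic counterpart of the Clifford Hierarchy. It contains the Clifford Hierarchy, and each of its levels can be learned with polynomially many queries, but little is known about which gates lie in its higher levels. We show that, up to stabiliser encoding, one fixed level approximates them all. Every unitary on any number of qubits is implemented to any precision by a single parity-preserving gate from level 136, placed between a Clifford encoding and its inverse, with ancillas that start in $|0\rangle$ and are discarded. In the same sense, level $k$ of the Clifford Hierarchy implements only gates of level $k$. We also prove an exact result: every Clifford+Toffoli circuit of Toffoli depth $d$ is the logical action, on a stabiliser code, of a gate from level $2^d+2$. For fixed $d$ the overhead is polynomial.

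**Index Terms:** Quantum Computing, Matchgates, Clifford Hierarchy, Stabiliser Codes.

## I. Introduction

A standard way to grade quantum gates is to ask how often one must conjugate by them before reaching something simple. The Clifford Hierarchy [1] takes $\mathcal C_1$ to be the Pauli group, with arbitrary phases, and sets

$$\mathcal C_k=\{U: U\mathcal C_1U^\dagger\subseteq\mathcal C_{k-1}\}.$$

The levels are nested and are preserved by tensoring with Paulis. For $k\ge2$ they are also preserved by multiplication with Cliffords on either side. Each level can be learned with polynomially many queries [2]. Up to Cliffords, gates in the first four levels are monomial matrices [3]–[5], although this fails at the fifth [5], [6].

A fermionic analogue was introduced by Cudby and Strelchuk [7] and, independently, by Bampounis, Barbosa and de Silva [8]. On $n$ qubits, define the Majorana operators

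$$\gamma_{2l-1}=Z_1\cdots Z_{l-1}X_l,\qquad \gamma_{2l}=Z_1\cdots Z_{l-1}Y_l .$$

Let $\mathcal M_1$ consist of their real linear combinations with unit coefficient vector, and let

$$\mathcal M_k=\{U: U\gamma_\mu U^\dagger\in\mathcal M_{k-1}\text{ for all }\mu\in[2n]\}.$$

Then $\mathcal M_2$ is the group of extended Gaussian operations. The definition in [8] also requires $U$ to commute or anti-commute with the parity $Z^{\otimes n}$. The hierarchy gates we construct preserve parity, so they satisfy both definitions.

We will use one result from [7], namely Lemma 1 of that paper:

$$\mathcal C_k\subseteq\mathcal M_{k+1}\quad\text{for all }k\ge1. \tag{1}$$

Learning algorithms for $\mathcal M_k$ appear in [7], [9], and the two-qubit fermionic gates of every level are classified in [8]. On the other hand, a circuit with just two non-Gaussian gates can lie outside every level [10]. Together, these results suggest that the Matchgate Hierarchy is a modest enlargement of the Clifford Hierarchy.

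In this work we show that it is far larger. We first encode any circuit of bounded Toffoli depth into a single gate of bounded level (Theorem 1). The encoding also handles classical control of unlimited complexity. We use this to prove our main result, that one fixed level implements every unitary (Theorem 2). Finally, we show that encoding gives the Clifford Hierarchy no extra power (Theorem 3).

The notion of encoding is the following. An $n$-qubit gate $U$ *implements* an $m$-qubit unitary $W$ with error $\epsilon$ if there are a Clifford $F$ and a state $|\phi\rangle$ such that

$$\big\|F^\dagger UF\,|\psi\rangle|0^{n-m}\rangle-W|\psi\rangle\otimes|\phi\rangle\big\|\le\epsilon \tag{2}$$

for all states $|\psi\rangle$. If $\epsilon=0$ and $|\phi\rangle=|0^{n-m}\rangle$, then $U$ preserves a stabiliser code and acts on it as $W$. In this case we call $W$ a *logical gate* of $U$.

## II. Encoding Circuits into the Hierarchy

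From now on, a Pauli means a Hermitian Pauli string. For a Hermitian unitary $A$, write $[A]=(I-A)/2$. For commuting arguments, define

$$\Lambda(A_1,\ldots,A_p)=(-1)^{[A_1]\cdots[A_p]}.$$

For example, $\Lambda(Z_1,X_2)$ is a CNOT and $\Lambda(Z_1,Z_2,X_3)$ is a Toffoli gate. When all the operators involved commute, $\Lambda$ is multiplicative in each argument:

$$\Lambda(AA',\ldots)=\Lambda(A,\ldots)\,\Lambda(A',\ldots). \tag{3}$$

A *phase gate of degree $\delta$* is an operator $(-1)^{f([P_1],[P_2],\ldots)}$, where the *variables* $P_i$ are commuting Paulis and $f$ is a polynomial over $\mathbb F_2$ of degree at most $\delta$. It lies in $\mathcal C_\delta$, because its group commutator with a Pauli is a phase gate of degree $\delta-1$.

A *layered circuit* of depth $d$ is a product $V=L_d\cdots L_1C$, where $C$ is a Clifford and each layer $L_t$ is a product of gates $\Lambda(P_1,\ldots,P_p)$ with Pauli arguments. We call the argument slots *legs*; different legs may carry the same operator. All legs in one layer must commute. There are two kinds of gate.

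- A *Toffoli-type* gate has three *quantum* legs.
- A *conditional* gate has two quantum legs and any number $r\ge0$ of *classical* legs. A classical leg is the operator $Z$ on one of a designated set of *record* qubits, and it must commute with every leg in later layers.

Commuting all Cliffords to the start turns a Clifford+Toffoli circuit of Toffoli depth $d$ into a layered circuit of depth $d$ with only Toffoli-type gates.

Put $\delta_{d+1}=1$ and

$$\delta_t=\begin{cases}2\delta_{t+1}&\text{if }L_t\text{ has only Toffoli-type gates},\\ 2\delta_{t+1}+1&\text{otherwise.}\end{cases}\tag{4}$$

A layered circuit need not itself lie in the hierarchy. The difficulty is that a disturbance can spread along two paths which later meet. We prevent this with a 4-step construction.

1. We write each leg as a product of many shares. Each leg then has many equivalent forms, which meet different parts of the later circuit.
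2. We use this freedom to split each gate into pieces whose forward light cones are trees.
3. We append a change of variables which makes each classical condition linear.
4. We choose the Majorana operators so that each disturbs only one tree.

This gives the following result.

**Theorem 1.** *Let $V$ be a layered circuit of depth $d\ge1$ on a register $R$. There are a parity-preserving gate $U$ and a Clifford $F$, acting on $R$ and some added qubits, with the following properties.*

*(a) $U\gamma_\mu U^\dagger\in\mathcal C_{\delta_1}$ for all $\mu$. In particular, $U\in\mathcal M_{\delta_1+2}$.*

*(b) For some unitary $\Theta$ acting only on the record qubits and the added qubits, and for all states $|\xi\rangle$ of $R$,*

$$F^\dagger UF|\xi\rangle|0\rangle=\Theta\big(V|\xi\rangle\otimes|0\rangle\big).$$

*If $V$ has $s$ gates, all of Toffoli type, then $\Theta=I$. Thus $V$ is a logical gate of an element of $\mathcal M_{2^d+2}$ on at most $2|R|+(2s)^{2^{\mathcal O(d)}}$ qubits.*

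We prove the theorem in the rest of this section. Note that every unitary with entries in $\mathbb Z[1/2,i]$ has a Clifford+Toffoli circuit with clean ancillas [11], so each is a logical gate of some level. The expansion in Step 1 is the round-robin construction of Yoder, Takagi and Chuang [12]. Step 3 uses a third-level permutation of He, Robitaille and Tan [13], who observed that it computes all monomials of its input.

### A. Sharing the legs

Let $q\ge3$ bound the number of legs of any gate, and put $K=q^{2d+1}$. We pass through the layers from first to last, replacing each gate by *coarse* gates.

On reaching layer $t$, let $I_t$ be the set of pairs $(e,\kappa)$, where $e$ is a leg of a coarse gate in an earlier layer and $\kappa\in[K]$. For each original leg $\lambda$ of layer $t$, with operator $P_\lambda$, and each $i\in I_t$, add a *share qubit* $(\lambda,i)$ in the state $|+\rangle$. Define

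$$A_{\lambda,i}=Z_{(\lambda,i)},\qquad A_{\lambda,0}=P_\lambda\prod_{i\in I_t}Z_{(\lambda,i)}.$$

These operators multiply to $P_\lambda$. By (3),

$$\Lambda(P_{\lambda_1},\ldots,P_{\lambda_p})=\prod_{i_1,\ldots,i_p\in I_t\cup\{0\}}\Lambda(A_{\lambda_1,i_1},\ldots,A_{\lambda_p,i_p}). \tag{5}$$

The factors on the right are the coarse gates. Each coarse leg $e$ carries an operator $A_e=A_{\lambda,i}$, and we call $i$ its *index*. Here and in the next step, legs inherit the label classical or quantum.

Once all layers have been treated, define $K$ *variants* of each coarse leg:

$$A_e^\kappa=A_e\prod_\lambda X_{(\lambda,(e,\kappa))}.$$

The product runs over the original legs $\lambda$ in later layers for which $P_\lambda$ anti-commutes with $A_e$. Variants in the same layer commute. Between layers we have:

> $(\ast)$ If $f$ lies in a later layer than $e$, then $A_e^\kappa$ commutes with $A_f^{\kappa'}$ unless $f$ has index $(e,\kappa)$.

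Indeed, the added $X$ factors of $A_f^{\kappa'}$ sit on qubits where $A_e^\kappa$ acts as $I$ or $X$, so only $A_f$ matters. If $A_f=A_{\lambda,0}$, the factor $X_{(\lambda,(e,\kappa))}$ is present exactly when it is needed to cancel an anti-commutation with $P_\lambda$. If $A_f=Z_{(\lambda,i)}$, anti-commutation requires $i=(e,\kappa)$.

For a coarse gate $c$, let $\mathrm{Anc}(c)$ be the smallest set with two properties. It contains the non-zero indices of the legs of $c$. Whenever it contains $(e,\kappa)$, it also contains the non-zero indices of all legs of the coarse gate to which $e$ belongs. Each step moves to an earlier layer, so

$$|\mathrm{Anc}(c)|\le q+q^2+\cdots+q^{d-1}<q^d. \tag{6}$$

### B. Splitting gates into trees

We now pass through the layers from last to first, replacing each coarse gate by *fine* gates. Every fine leg $j$ receives its own *offset qubit* in the state $|0\rangle$. We write $P_j$ for the operator of the leg and $x_j$ for Pauli $X$ on its offset qubit. The construction will ensure that:

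- $x_j$ anti-commutes with $P_j$ and with no other fine leg;
- $P_j$ anti-commutes with at most one later fine leg, which we denote by $\nu(j)$.

If $\nu(j)$ does not exist, the *cone* of $j$ is empty. Otherwise it consists of the fine gate containing $\nu(j)$, together with the cones of all legs of that gate. A cone contains fewer than $q^d$ gates.

Suppose the layers after $t$ have been treated, and let $A$ be a variant in layer $t$. Let $J$ be the set of later fine legs which anti-commute with $A$. Write

$$A=A^\circ\prod_{j\in J}x_j .$$

We call the factors on the right the *atoms* of $A$. The atom $A^\circ$ commutes with all later fine legs, and each other atom anti-commutes with exactly one. Cones of atoms are therefore defined just as for legs.

**Lemma 1.** *Let $e$ be a coarse leg in layer $t$, and let $\mathcal B$ be a set of at most $q^{d+1}$ later fine gates. For some $\kappa\in[K]$, every atom of $A_e^\kappa$ has a cone disjoint from $\mathcal B$.*

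*Proof.* Let $G'$ be a fine gate obtained from the coarse gate $c'$. We claim that if $G'$ lies in the cone of an atom of $A_e^\kappa$, then $(e,\kappa)\in\mathrm{Anc}(c')$. We use downward induction on the layer of $e$.

The atom is some $x_j$ for which $P_j$ anti-commutes with $A_e^\kappa$. By the construction below, $P_j$ is an atom multiplied by $Z$ on its offset qubit. Variants act trivially on offset qubits, so that atom must have the form $(A_f^{\kappa'})^\circ$, with $A_f^{\kappa'}$ anti-commuting with $A_e^\kappa$. By $(\ast)$, $f$ has index $(e,\kappa)$.

Let $c$ be the coarse gate containing $f$. If $G'$ contains $j$, then $c'=c$ and the claim holds. Otherwise, $G'$ lies in the cone of an atom of some $A_{f'}^{\kappa''}$, with $f'$ a leg of $c$. By induction $(f',\kappa'')\in\mathrm{Anc}(c')$, and hence $(e,\kappa)\in\mathrm{Anc}(c')$.

By (6), the gates of $\mathcal B$ exclude fewer than $q^{d+1}q^d=K$ values of $\kappa$. ∎

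We split a coarse gate one argument at a time. Replace its first argument by any variant, and expand that variant into atoms using (3). Then treat each resulting gate separately: replace its next argument by a variant whose atoms have cones disjoint from those of the atoms already chosen, and expand again. Lemma 1 supplies such a variant. When all arguments are atoms, multiply each by $Z$ on a new offset qubit.

The resulting gates are the fine gates of layer $t$. They have the two properties listed above, and also the *tree property*:

> The cones of the legs of any one fine gate are pairwise disjoint.

We check that the computation is unchanged. The following operators all commute: the $A_e$ of layer $t$, the operators $X$ on later share and offset qubits, and the operators $Z$ on the offset qubits of layer $t$. Apart from using (3), we have only multiplied arguments by $X$ on later share qubits and by $Z$ on offset qubits of layer $t$. These act as $+1$ on the initial state of the added qubits.

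Hence, when the added qubits are in their initial state, the fine layer acts as the product of the coarse gates. By (5) this is $L_t\otimes I$, which leaves the added qubits in that state. The argument therefore applies to each layer in turn.

### C. Linearising the classical conditions

Put $z_j=P_jx_{\nu(j)}$, with $x_{\nu(j)}=I$ when $\nu(j)$ does not exist. Two fine legs anti-commute exactly when one is the image of the other under $\nu$. It follows that the $z_j$ commute, and that $x_i$ anti-commutes with $z_j$ exactly when $i=j$. We may thus regard $(x_j,z_j)$ as the $X$ and $Z$ operators of a qubit, which we say *belongs* to the gate containing $j$.

A classical coarse leg equals each of its variants and commutes with all later fine legs. Its only atom is itself. So $\nu(j)$ does not exist for a classical fine leg $j$, and $z_j=P_j$.

Let $G$ be a conditional fine gate with classical legs $1,\ldots,r$ and quantum legs $j',j''$. Label the qubit $(x_i,z_i)$ by the set $\{i\}$. For each $S\subseteq[r]$ with $|S|\ge2$, add an *extra qubit* $(x_S,z_S)$ in the state $|0\rangle$, also belonging to $G$. For bits $a=(a_S)_{S\ne\emptyset}$, define

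$$w_S(a)=\sum_{\text{partitions }\pi\text{ of }S}\ \prod_{B\in\pi}a_B \pmod 2,\qquad w_\emptyset=1.$$

Replace $G$ by $(-1)^{w_{[r]}[P_{j'}][P_{j''}]}$, where $w_{[r]}$ is evaluated at $a_S=[z_S]$. This changes nothing while the extra qubits are in $|0\rangle$.

The map $\Theta_G:|a\rangle\mapsto|w(a)\rangle$ is a permutation, and it conjugates the operator $w_S$ to $[z_S]$. Here we set $[z_\emptyset]=1$. In Appendix A we verify this, together with the following facts:

$$\text{flipping }a_S\text{ adds }w_{[r]\setminus S}\text{ to }w_{[r]}, \tag{7}$$

$$\Theta_Gx_S\Theta_G^\dagger=(-1)^{\sum_{S'\supseteq S}[x_{S'}][z_{S'\setminus S}]}, \tag{8}$$

$$\Theta_Gz_S\Theta_G^\dagger\in\mathcal C_2. \tag{9}$$

Since $w_{\{i\}}=a_{\{i\}}$, the operator $\Theta_G$ is built from the classical legs of $G$ and operators on its extra qubits. So $\Theta=\prod_G\Theta_G$ acts only on record qubits and added qubits.

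Let $L_t'$ be the resulting fine layers, and put

$$T=\Theta L_d'\cdots L_1'.$$

With the added qubits in their initial state, $TC$ acts as $V$ followed by $\Theta$.

**Lemma 2.** *Let $j$ be a leg of a fine gate $G$ in layer $t$. Then $\tilde x_j=Tx_jT^\dagger$ is a phase gate of degree $\delta_t$. Its variables are operators $x$ or $z$ of qubits belonging to $G$ or to gates in the cones of the other legs of $G$, and no qubit contributes both. For an extra qubit of $G$, $Tx_ST^\dagger$ is also a phase gate of degree $\delta_t$.*

*Proof.* We use downward induction on $t$. Put $T_t=\Theta L_d'\cdots L_{t+1}'$.

Let $j'$ be a quantum leg of $G$. Then $z_{j'}$ commutes with $T_t$, and $x_{\nu(j')}$ commutes with the first $t$ layers. Hence

$$\tilde P_{j'}:=T_tP_{j'}T_t^\dagger=z_{j'}\,\tilde x_{\nu(j')}.$$

By induction, this is a phase gate of degree $\delta_{t+1}$. Its variables are $z_{j'}$ and operators on qubits in the cone of $j'$, with at most one from each qubit.

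The operator $x_j$ commutes with every fine gate except $G$, so $\tilde x_j=T_t(Gx_jG)T_t^\dagger$. The same holds for $x_S$. There are three cases.

If $G$ is of Toffoli type, with other legs $j',j''$, then

$$\tilde x_j=x_j(-1)^{[\tilde P_{j'}][\tilde P_{j''}]}.$$

If $G$ is conditional, with quantum legs $j,j'$, then

$$\tilde x_j=x_j(-1)^{[z_{[r]}][\tilde P_{j'}]}.$$

If $G$ is conditional, with quantum legs $j',j''$, and $\emptyset\neq S\subseteq[r]$, then (7) gives

$$Tx_ST^\dagger=\Theta_Gx_S\Theta_G^\dagger\,(-1)^{[z_{[r]\setminus S}][\tilde P_{j'}][\tilde P_{j''}]}.$$

The last case includes the classical legs. By (8), it uses $x_{S'}$ only for $S'\supseteq S$ and $z_{S'}$ only for $S'\cap S=\emptyset$.

By the tree property, $\tilde P_{j'}$ and $\tilde P_{j''}$ involve disjoint sets of qubits. So in each case no qubit contributes both $x$ and $z$, and the variables commute. The three degrees are at most $2\delta_{t+1}$, $\delta_{t+1}+1$ and $2\delta_{t+1}+1$, in agreement with (4). ∎

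### D. Choosing the Majorana operators

The operator $z_j$ may anti-commute with many earlier legs. We therefore use instead

$$z_j'=P_j\prod_{i:\,\nu(i)=j}x_i .$$

It anti-commutes with the leg $\nu(j)$, if this exists, and with no other leg. It also anti-commutes with $x_j$ and with no other $x_i$. These two facts imply that the $z_j'$ commute, so the pairs $(x_j,z_j')$ again define qubits.

Extend these pairs to a complete set of Pauli pairs on everything except the extra qubits. The new pairs commute with all fine legs. On the extra qubits, keep the pairs $(x_S,z_S)$. Let $F_0$ be a Clifford which maps the standard pairs $(X_l,Z_l)$ to this set.

Let $\sigma$ be the image under $F_0$ of a single-qubit $X$, $Y$ or $Z$. We claim that $T\sigma T^\dagger\in\mathcal C_{\delta_1}$.

For an extra qubit, this follows from Lemma 2 and (9). Otherwise, the set $J$ of legs which anti-commute with $\sigma$ is contained in $\{j,\nu(j)\}$ for some $j$. The operator $\sigma\prod_{i\in J}x_i$ commutes with every leg and acts trivially on the extra qubits, so it commutes with $T$. Up to a factor in $\mathcal C_1$, $T\sigma T^\dagger$ is therefore one of

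$$I,\qquad \tilde x_j,\qquad \tilde x_{\nu(j)},\qquad \tilde x_j\tilde x_{\nu(j)}.$$

The variables of $\tilde x_{\nu(j)}$ lie in the cone of $j$. By Lemma 2 and the tree property, those of $\tilde x_j$ lie outside it. So all four operators are phase gates of degree $\delta_1$, proving the claim.

Set $U_0=F_0^\dagger CTF_0$. This is a Clifford conjugate of $TC$, and it conjugates every single-qubit Pauli into $\mathcal C_{\delta_1}$.

Finally, double the number of qubits and let $U_0$ act on the odd-numbered ones. Put

$$E=\prod_l\mathrm{CNOT}_{2l-1\to2l},\qquad U=E(U_0\otimes I)E.$$

Since $EZ_{2l-1}Z_{2l}E=Z_{2l}$, each $E\gamma_\mu E$ acts non-trivially on at most one odd-numbered qubit. Hence $U\gamma_\mu U^\dagger\in\mathcal C_{\delta_1}$, and (1) gives part (a). The operator $EZ^{\otimes n}E$ acts only on even-numbered qubits, so $U$ preserves parity.

Moreover, $U$ is a Clifford conjugate of $TC\otimes I$. Absorbing into $F$ the Hadamards which prepare the share qubits, and conjugating $\Theta$ accordingly, gives part (b).

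### E. Complexity

Suppose that $V$ has $s$ gates, all of Toffoli type, so that $q=3$, $\Theta=I$ and $\delta_1=2^d$. Let $c_t$ count the coarse gates in layers up to $t$, and let $f_t$ count the fine gates from layer $t$ onwards. Then

$$c_t\le c_{t-1}+s(1+3Kc_{t-1})^3,\qquad f_t\le f_{t+1}+c_d(1+3f_{t+1})^3.$$

With $K=3^{2d+1}$, both $c_d$ and $f_1$ are at most $(2s)^{2^{\mathcal O(d)}}$. Before doubling, we added at most $9sKc_d$ share qubits and $3f_1$ offset qubits. This completes the proof of Theorem 1. ∎

## III. Universality of a Fixed Level

The level in Theorem 1 does not depend on the number of gates or of classical legs. It therefore remains to approximate every unitary by a layered circuit of constant depth.

Nehoran, Slote and Yuen showed that all unitaries have constant-depth circuits with fan-out [14], and Cao gave an exact version using measurement and feed-forward [15]. Their gate sets are not covered by Theorem 1, so we give a self-contained variant in three Lemmas. The first is in the spirit of Lax's approximation of measure-preserving maps by permutations [16]. The second uses Kim's method of catalysing rotations with an eigenstate of a Clifford [17].

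**Lemma 3.** *For every unitary $W$ and $\epsilon>0$, there are a state $|\chi\rangle$, a Clifford $B$ and a permutation $\pi$ of the computational basis such that, for all states $|\psi\rangle$,*

$$\big\|B^\dagger\pi B|\psi\rangle|\chi\rangle-W|\psi\rangle\otimes|\chi\rangle\big\|\le\epsilon.$$

We prove this in Appendix B.

**Lemma 4.** *For every permutation $\pi$ of $\{0,1\}^b$, there are a state $|\Omega\rangle$ and a layered circuit of depth 4, with only Toffoli-type gates, which maps $|\xi\rangle|\Omega\rangle$ to $\pi|\xi\rangle\otimes|\Omega\rangle$ for all $|\xi\rangle$.*

*Proof.* Append $b$ qubits in $|0\rangle$. Apply $(u,v)\mapsto(u,v\oplus\pi(u))$, then $(u,v)\mapsto(u\oplus\pi^{-1}(v),v)$, and then swap the registers. This takes $(u,0)$ to $(\pi(u),0)$.

Each of the first two maps is conjugate by Hadamards to a diagonal gate $(-1)^f$, with $f:\{0,1\}^{2b}\to\{0,1\}$. It suffices to apply such a gate in depth 2. The real Fourier expansion $f=\sum_S\hat f(S)Z_S$, where $Z_S=\prod_{l\in S}Z_l$, gives

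$$(-1)^f=\pm\prod_{S\neq\emptyset}e^{-2\pi i\hat f(S)[Z_S]}.$$

Each $\hat f(S)$ is an integer multiple of $1/L$, with $L=4^b$.

For each $S$, take an $L$-qubit register in the state

$$L^{-1/2}\sum_{l\in\mathbb Z_L}e^{2\pi i\hat f(S)l}\,X_l|0^L\rangle .$$

This is an eigenstate of the cyclic shift $l\mapsto l+1$, with eigenvalue $e^{-2\pi i\hat f(S)}$. So a shift controlled on $[Z_S]$ applies the required phase.

The shift is $l\mapsto-l$ followed by $l\mapsto1-l$, and each of these is a product of disjoint swaps. A controlled swap is the Toffoli-type gate $\Lambda(Z_S,Z_lZ_{l'},X_lX_{l'})$. Two layers therefore handle all $S$ at once. ∎

**Lemma 5.** *For every state $|\Omega\rangle$ and $\epsilon>0$, there is a layered circuit, with one Toffoli-type layer followed by two conditional layers, which maps $|0\rangle$ to within $\epsilon$ of a state $|\Omega\rangle|\phi\rangle$. All record qubits lie in the second factor.*

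*Proof.* Normalised vectors with Gaussian integer entries are dense. We may therefore assume that $|\Omega\rangle$ is proportional to $\sum_{a=1}^Ji^{c_a}|y_a\rangle$, for integers $c_a$ and strings $y_a$ which need not be distinct.

One *trial* proceeds as follows. Prepare qubits $u_1,\ldots,u_J$ in $|+\rangle$. With one layer of Toffolis, write each product $u_au_{a'}$, $a<a'$, into a record qubit. Then apply these Cliffords:

- write $1+\sum_au_a \bmod 2$ into a further record qubit;
- apply the phases $i^{c_au_a}$;
- write $\bigoplus_au_ay_a$ into an output register;
- apply a Hadamard to each $u_a$, which then also becomes a record qubit.

The trial *succeeds* if all its record qubits are zero. The product and parity records restrict $u$ to strings of weight one, and the Hadamard records add these strings with equal amplitude. So success has some probability $p>0$ and leaves $|\Omega\rangle$ in the output register.

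Run $N$ trials in parallel. Let $g_\tau$ be the Boolean function of the records which indicates that trial $\tau$ is the first success. In the second layer, conditioned on $g_\tau$, apply CNOTs from output register $\tau$ to a common blank register. In the third layer, apply the reverse CNOTs under the same condition. Expanding each $g_\tau$ into monomials over $\mathbb F_2$ writes both layers as products of conditional gates with commuting legs.

The common register now holds $|\Omega\rangle$, except on a branch of squared norm $(1-p)^N$. Taking $N$ large proves the claim. ∎

**Theorem 2.** *For every $m$, every $m$-qubit unitary $W$ and every $\epsilon>0$, there is a parity-preserving gate $U\in\mathcal M_{136}$ which implements $W$ with error $\epsilon$. Moreover, $U\gamma_\mu U^\dagger\in\mathcal C_{134}$ for all $\mu$.*

*Proof.* Take $|\chi\rangle$, $B$ and $\pi$ from Lemma 3, with error $\epsilon/2$, and take $|\Omega\rangle$ from Lemma 4. Use Lemma 5 to prepare $|\chi\rangle|\Omega\rangle$ with error $\epsilon/2$. Then apply $B$, the circuit of Lemma 4, and $B^\dagger$.

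These last operations do not touch the record qubits. Commuting all Cliffords to the start therefore gives a layered circuit $V$ of depth 7. It maps $|\psi\rangle|0\rangle$ to within $\epsilon$ of $W|\psi\rangle\otimes|\phi_0\rangle$, where $|\phi_0\rangle$ does not depend on $|\psi\rangle$ and includes all record qubits.

Only layers 2 and 3 are conditional, so (4) gives

$$\delta_4=16,\qquad\delta_3=33,\qquad\delta_2=67,\qquad\delta_1=134.$$

Now apply Theorem 1. The unitary $\Theta$ does not act on the $m$ data qubits, so (2) holds with $|\phi\rangle=\Theta(|\phi_0\rangle|0\rangle)$. ∎

By dilation, every channel on qubits can likewise be approximated in diamond norm by a Clifford encoding, one gate from $\mathcal M_{136}$, a Clifford decoding and a partial trace.

The number of qubits in Theorem 2 grows very quickly with $m$ and $1/\epsilon$. There is thus no conflict with the learning results of [7], [9], whose costs are measured in terms of $n$. We have not optimised the constant 136. We do not know the least universal level, or whether a fixed level suffices when the ancillas must be returned to $|0\rangle$.

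## IV. Comparison with Other Hierarchies

The Clifford Hierarchy gains nothing from the same freedom of encoding.

**Theorem 3.** *Suppose that, for every $\epsilon>0$, some gate in $\mathcal C_k$ on some number of qubits implements $W$ with error $\epsilon$. Then $W\in\mathcal C_k$.*

*Proof.* Write $J_\alpha|\psi\rangle=|\psi\rangle|\alpha\rangle$. Since $\mathcal C_k$ is closed under Clifford conjugation, for each $\epsilon$ there are $U\in\mathcal C_k$ and states $\alpha,\beta$ with

$$\|UJ_\alpha-J_\beta W\|\le\epsilon. \tag{10}$$

We show by induction on $k$ that this property forces $W\in\mathcal C_k$.

For $k=1$, the operator $J_\beta^\dagger UJ_\alpha$ is a scalar multiple of a Pauli and lies within $\epsilon$ of $W$. Such multiples form a closed set, so $W\in\mathcal C_1$.

For $k>1$, (10) also gives $\|U^\dagger J_\beta-J_\alpha W^\dagger\|\le\epsilon$. Hence, for every Pauli $P$,

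$$\|U(P\otimes I)U^\dagger J_\beta-J_\beta WPW^\dagger\|\le2\epsilon.$$

By induction $WPW^\dagger\in\mathcal C_{k-1}$, as required. ∎

The two hierarchies already behave differently at level 6. Let $S$ be the cyclic shift of three qubits, and let $W$ be controlled-$S$. It is a product of two controlled swaps, so by Theorem 1 it is a logical gate of some $U\in\mathcal M_6$ with every $U\gamma_\mu U^\dagger\in\mathcal C_4$. Starting from $W$ and iterating the map $A\mapsto AXA^\dagger$, with $X$ on the control, produces the operators

$$|1\rangle\langle0|\otimes S^{2^l}+|0\rangle\langle1|\otimes S^{-2^l},\qquad l\ge0 .$$

None of these is a Pauli, so $W$ lies in no level of the Clifford Hierarchy. By Theorem 3, neither does $U$.

Our construction relies on the fact that $\mathcal M_k$ is defined using a fixed basis of Majorana operators. One might remove this dependence by setting $\mathcal F_2=\mathcal M_2$ and

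$$\mathcal F_{k+1}=\{U:U\mathcal M_1U^\dagger\subseteq\mathcal F_k\}.$$

Almost nothing survives this change.

**Lemma 6.** *For $n\ge5$ and every $k\ge 2$, each element of $\mathcal F_k$ has the form $Me^{i\theta Z^{\otimes n}}$, with $M\in\mathcal M_2$ and $\theta\in\mathbb R$.*

*Proof.* These operators form a compact group $\mathcal G'$. Its Lie algebra is the direct sum of the span of $iI$ and $iZ^{\otimes n}$ with the simple algebra $\mathfrak{so}(2n)$ spanned by the $\gamma_\mu\gamma_\nu$, $\mu\ne\nu$.

Suppose that $\mathcal F_k\subseteq\mathcal G'$ and $U\in\mathcal F_{k+1}$. Then $U$ conjugates the group generated by $\mathcal M_1$, which contains $\mathrm{Spin}(2n)$, into $\mathcal G'$. It therefore induces an automorphism of $\mathfrak{so}(2n)$. For $n\ge5$, every such automorphism comes from $O(2n)$, and hence from some $M\in\mathcal M_2$. Then $M^\dagger U$ commutes with all $\gamma_\mu\gamma_\nu$, so it is a linear combination of $I$ and $Z^{\otimes n}$. Thus $U\in\mathcal G'$. ∎

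## Appendix A: Identities for the Linearising Permutation

The map $\Theta_G$ is the third-level permutation of [13]. We verify the properties used in Section II-C.

First, for every non-empty $S$,

$$a_S=w_S+\sum_{\{S_1,S_2\}}w_{S_1}w_{S_2}\pmod2, \tag{11}$$

where the sum runs over unordered partitions of $S$ into two non-empty sets. To see this, consider the monomial of a partition of $S$ with $b$ blocks. It occurs once in $w_S$ and $2^{b-1}-1$ times in the sum. The total $2^{b-1}$ is odd only when $b=1$.

Equation (11) shows that $a\mapsto w(a)$ is invertible. It also shows that $\Theta_Gz_S\Theta_G^\dagger$ is a phase gate of degree 2, which proves (9).

Next, each $w_{S'}$ is multilinear in $a$. It involves $a_S$ only when $S\subseteq S'$, and the coefficient of $a_S$ is then $w_{S'\setminus S}$. Flipping $a_S$ therefore acts as

$$w_{S'}\mapsto w_{S'}+w_{S'\setminus S}\qquad(S'\supseteq S)$$

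and fixes the other coordinates. Taking $S'=[r]$ gives (7).

This map is a NOT on $S$ together with CNOTs from $S'\setminus S$ to $S'$. The controls are disjoint from $S$ and the targets contain $S$, so no qubit is both. Writing each CNOT as $\Lambda(z_{S'\setminus S},x_{S'})$ gives (8).

## Appendix B: Error Bounds for Approximating a Unitary by a Permutation

We prove Lemma 3. Let $D=2^m$, let $N$ be a power of two, and choose unit vectors $v_1,\ldots,v_N\in\mathbb C^D$. Put

$$|\chi\rangle=N^{-1/2}\sum_y|\bar v_y\rangle|y\rangle,$$

where the bar denotes complex conjugation.

Let $B$ be the Bell-basis change between the data and the first $m$ qubits of $|\chi\rangle$. For a suitable choice of phases of the $D^2$ Pauli strings $P$, it maps $(P\otimes I)D^{-1/2}\sum_l|l,l\rangle$ to a computational basis state $|P\rangle$. Writing $i=(P,y)$ and $u_i=Pv_y$, we find

$$B|\psi\rangle|\chi\rangle=\frac1{\sqrt{ND}}\sum_i\langle u_i|\psi\rangle\,|i\rangle .$$

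There are $ND^2$ indices $i$. For any permutation $\pi$ of them, the Cauchy–Schwarz inequality gives

$$\big\|\pi B|\psi\rangle|\chi\rangle-B(W|\psi\rangle\otimes|\chi\rangle)\big\|^2\le\frac1{ND}\sum_i\|Wu_i-u_{\pi(i)}\|^2. \tag{12}$$

Fix $\eta>0$, and partition the unit sphere into finitely many measurable cells of diameter at most $\eta$. Draw the $v_y$ independently and uniformly. For each $P$, both $Pv_y$ and $WPv_y$ are uniformly distributed. By the law of large numbers, for large $N$ there is a choice of the $v_y$ for which the lists $(u_i)$ and $(Wu_i)$ have cell frequencies within total variation distance $\eta^2$.

We may then choose $\pi$ so that $Wu_i$ and $u_{\pi(i)}$ share a cell for all but a fraction $\eta^2$ of the indices. The remaining pairs are at distance at most 2. The right-hand side of (12) is therefore at most $5D\eta^2$. Taking $\eta=\epsilon/\sqrt{5D}$ completes the proof. ∎
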